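# A SHORT PROOF OF THE KUNDU–MARTINSEK THEOREM ON BOUNDING THE $L_1$ DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kundu and Martinsek (1997) constructed a stopping rule designed to hold the $L_1$ error of a kernel density estimate below a given level $w$. They proved that, as $w\to0$, the rule meets this bound asymptotically and its sample size is equivalent to the one prescribed by the Devroye–Györfi risk bound, both almost surely and in mean. We give a short proof whose only non-elementary tool is the bounded differences inequality. The density $f$ is assumed twice continuously differentiable, with $\sqrt f$ and $f''$ integrable. The kernel is a symmetric density with compact support and a Lipschitz derivative. These conditions are weaker than the original ones. Under the same conditions, the argument also covers the two-stage procedure and a fully sequential procedure with a plug-in bandwidth.

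*Key words and phrases:* Bounded differences, kernel estimate, last exit time, $L_1$ error, stopping rule.

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are drawn independently from an unknown density $f$ on $\mathbb R$. For a kernel $K$ and a bandwidth $h>0$, write $K_h(x)=h^{-1}K(x/h)$ and

$$f_{n,h}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).\tag{1.1}$$

Devroye and Györfi (1985) gave an asymptotic upper bound for the mean $L_1$ error of this estimate in terms of $\int\sqrt f$ and $\int|f''|$. If these integrals were known, the bound would tell us how many observations to take for a given accuracy.

Martinsek (1992) treated the corresponding problem for squared error by sampling sequentially. Kundu and Martinsek (1997) did so for the $L_1$ error; see also Kundu (1994). Their main result, Theorem 2.1 of the 1997 paper, is proved through seven lemmas. The proof draws on almost sure uniform rates for estimates of $f$ and $f''$, exponential moments of suprema at the iterated logarithm scale, upper and lower bounds for the mean $L_1$ error, and concentration of that error. Several uniform integrability arguments then give the statements about expectations. We know of no later proof.

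The proof below rests on one observation. The errors in estimating $\int\sqrt f$ and $\int|f''|$ are themselves controlled by $L_1$ distances, so a single concentration argument handles them together with the error in estimating $f$. It shows that the last time any of the three errors is too large has finite moments of every order. All four assertions of the theorem follow at once, with no uniform rates, iterated logarithm bounds, lower risk bound or uniform integrability.

The tools are known. The bounded differences inequality is taken from McDiarmid (1989), and its application to the $L_1$ error of a kernel estimate is due to Devroye (see Devroye (1991)). Kundu and Martinsek use such a bound, which they attribute to Pinelis, for the final estimate only. Moments of last exit times were used in sequential analysis by Lai (1976, 1981), under the name of $r$-quick convergence. Hjort and Fenstad (1992) studied last exit times of estimators, including kernel estimates at a point.

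Section 2 describes the sequential and two-stage procedures, states the theorems and proves them, including the Devroye–Györfi bound. Section 3, which is not needed for the main theorem, applies the argument to a data-driven bandwidth.

## 2. Bounding the $L_1$ distance

The following assumptions are in force throughout.

CONDITIONS.

(2.1) $f$ is twice continuously differentiable, $\theta_1=\int\sqrt f<\infty$ and $\theta_2=\int|f''|<\infty$.

(2.2) $K$ is a symmetric probability density with compact support and a Lipschitz derivative.

Thus $K''$ exists almost everywhere and is bounded. Put $\alpha=(\int K^2)^{1/2}$ and $\beta=\int u^2K(u)\,du$. Fix $c>0$, and let

$$J_n=\|f_{n,cn^{-1/5}}-f\|_1,\qquad \theta=\theta(c)=\alpha\theta_1/\sqrt c+\beta c^2\theta_2/2.\tag{2.3}$$

Note that $J_n\le2$ and $\theta>0$. The Devroye–Györfi bound gives $EJ_n\le(\theta+o(1))n^{-2/5}$, so the target sample size for accuracy $w$ is

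$$n_w^*=\lceil(\theta/w)^{5/2}\rceil.$$

### 2.1 *Sequential procedure*

Fix $0<\delta<1/8$ and $\xi>0$. Put

$$d_n=n^{1/8-\delta},\qquad \tilde h_n=(n^{-1}\log\log n)^{1/4},\qquad \check h_n=(n^{-1}\log\log n)^{1/8}.$$

For $n=1,2$ the two bandwidths may be given any positive values. With $\tilde f_n=f_{n,\tilde h_n}$ and $\check f_n=f_{n,\check h_n}$, define

$$\hat\theta_{1n}=\int_{-d_n}^{d_n}\sqrt{\tilde f_n},\qquad \hat\theta_{2n}=\int_{-d_n}^{d_n}|\check f_n''|,\qquad Y_n=\alpha\hat\theta_{1n}/\sqrt c+\beta c^2\hat\theta_{2n}/2+n^{-\xi}.$$

The stopping rule of Kundu and Martinsek is

$$T_w=\inf\{n\ge1:\ Y_n\le wn^{2/5}\}.\tag{2.4}$$

THEOREM 2.1. *Under* (2.1) *and* (2.2), *as* $w\to0$,

$$T_w/n_w^*\to1\quad a.s.,\qquad\qquad ET_w/n_w^*\to1,\tag{2.5}$$

$$\limsup_{w\to0}J_{T_w}/w\le1\quad a.s.,\qquad \limsup_{w\to0}EJ_{T_w}/w\le1.\tag{2.6}$$

*Remark.* This contains Theorem 2.1 of Kundu and Martinsek (1997), with the same rule and the same estimates. They assume in addition that $f''$ is bounded and Lipschitz, and they take $\xi<\delta/2$. They also require $K''$ to have finite total variation, which makes it bounded and so gives the smoothness in (2.2).

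### 2.2 *Two-stage procedure*

Take a first sample of nonrandom size $n_0=n_0(w)$, where $n_0\to\infty$ and $w^{5/2}n_0\to0$ as $w\to0$. Then enlarge it to the total size

$$n_2=n_2(w)=\max\{n_0,\ \lceil(Y_{n_0}/w)^{5/2}\rceil\}.$$

The next result contains their Theorem 2.2.

THEOREM 2.2. *Under* (2.1) *and* (2.2), *the relations* (2.5) *and* (2.6) *hold with* $n_2(w)$ *in place of* $T_w$.

### 2.3 *Proofs of Theorems* 2.1 *and* 2.2

We use the bounded differences inequality (McDiarmid (1989)) in the following form. If $U$ is a measurable function of $n$ independent random variables, and changing any one of them changes $U$ by at most $b$, then

$$P(U-EU\ge t)\le\exp\{-2t^2/(nb^2)\},\qquad t>0.\tag{2.7}$$

The first lemma is the Devroye–Györfi bound, which Kundu and Martinsek quote. We prove it under exactly the present conditions.

LEMMA 2.1. *For every nonrandom sequence* $h=h(n)\to0$,

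$$E\|f_{n,h}-f\|_1\le(1+o(1))\{\alpha\theta_1(nh)^{-1/2}+\beta\theta_2h^2/2\}.$$

PROOF. By Taylor's formula,

$$D_t(x):=\frac{f(x+t)+f(x-t)}2-f(x)=\frac{t^2}2\int_{-1}^1(1-|s|)f''(x+st)\,ds.$$

Hence $r(x)=\int K(u)|D_{hu}(x)|\,du$ satisfies $\int r\le\beta\theta_2h^2/2$, and $r\to0$ pointwise. Put $M=\|K\|_\infty$. Since $K$ is symmetric, at every point we have

$$|Ef_{n,h}-f|\le r,\qquad nh\operatorname{Var}f_{n,h}\le\int K^2(u)(f+D_{hu})\,du\le\alpha^2f+Mr.$$

Thus $E|f_{n,h}-f|$ is at most $r+(nh)^{-1/2}(\alpha^2f+Mr)^{1/2}$. It is also at most $Ef_{n,h}+f\le r+2f$. Fix $\eta>0$, and use the second bound where $f\le\eta r$ and the first elsewhere. This gives

$$E|f_{n,h}-f|\le(1+2\eta)r+(nh)^{-1/2}\sqrt{\alpha^2f+M\min(r,f/\eta)}.$$

The square root tends pointwise to $\alpha\sqrt f$ and is dominated by a constant multiple of $\sqrt f$, so its integral tends to $\alpha\theta_1$. Integrating the inequality proves the lemma, since $\eta$ is arbitrary. ∎

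LEMMA 2.2. *For* $\epsilon>0$ *let*

$$B_n=\{|Y_n-\theta|>\epsilon\}\cup\{n^{2/5}J_n>\theta+\epsilon\},\qquad N=\sup\{n:\ B_n\text{ occurs}\},$$

*where* $\sup\emptyset=0$. *Then* $EN^p<\infty$ *for every* $p>0$.

PROOF. Consider the three scaled $L_1$ distances

$$U_{0n}=n^{2/5}J_n,\qquad U_{1n}=2d_n\|\tilde f_n-f\|_1,\qquad U_{2n}=\int_{-d_n}^{d_n}|\check f_n''-f''|.$$

From $|\sqrt a-\sqrt b|^2\le|a-b|$ and the Cauchy–Schwarz and triangle inequalities,

$$|\hat\theta_{1n}-\theta_1|\le U_{1n}^{1/2}+o(1),\qquad|\hat\theta_{2n}-\theta_2|\le U_{2n}+o(1).\tag{2.8}$$

The $o(1)$ terms are nonrandom: they are the integrals of $\sqrt f$ and $|f''|$ over $|x|>d_n$.

Lemma 2.1 gives $\limsup EU_{0n}\le\theta$ and $EU_{1n}=O(d_nn^{-3/8})\to0$. Next, $\check f_n''(x)$ is an average of $n$ independent terms bounded by $\|K''\|_\infty\check h_n^{-3}$. Its mean is $(K_{\check h_n}*f'')(x)$, by two integrations by parts. Therefore

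$$EU_{2n}\le\|K_{\check h_n}*f''-f''\|_1+2d_n\|K''\|_\infty\check h_n^{-3}n^{-1/2}\to0.$$

Here the first term vanishes in the limit because translation is continuous in $L_1$, and the second is $O(n^{-\delta})$.

Changing one observation changes $U_{0n}$, $U_{1n}$ and $U_{2n}$ by at most

$$2n^{-3/5},\qquad 4d_n/n,\qquad 2\|K''\|_1/(n\check h_n^2),$$

respectively. All three are $O(n^{-3/5})$. By (2.7) there is a constant $\kappa>0$ such that

$$P(U_{jn}\ge EU_{jn}+t)\le\exp(-\kappa t^2n^{1/5}),\qquad j=0,1,2,\quad t>0.\tag{2.9}$$

Fix a sufficiently small $t$. By (2.8) and the bounds on the means, for all large $n$ the event $B_n$ is contained in the union of the three events in (2.9). Hence $EN^p\le\sum_nn^pP(B_n)<\infty$. ∎

PROOF OF THEOREM 2.1. Fix $0<\epsilon<\theta$, take $N$ from Lemma 2.2, and write $T=T_w$. Every $n>N$ with $wn^{2/5}\ge\theta+\epsilon$ meets the stopping condition, so

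$$T\le N+1+((\theta+\epsilon)/w)^{5/2}.\tag{2.10}$$

On stopping we have $T^{-\xi}\le Y_T\le wT^{2/5}$. Thus $wT^q\ge1$, where $q=2/5+\xi$, and so $T>N$ on the event $G_w=\{wN^q<1\}$. On this event $\theta-\epsilon\le Y_T\le wT^{2/5}$ and $J_T\le(\theta+\epsilon)T^{-2/5}$, whence

$$T\ge\Big(\frac{\theta-\epsilon}{w}\Big)^{5/2}\quad\text{and}\quad \frac{J_T}w\le\frac{\theta+\epsilon}{\theta-\epsilon}\qquad\text{on }G_w.\tag{2.11}$$

Almost surely $N<\infty$, and then $G_w$ occurs for all small $w$. Letting $\epsilon\to0$ along a sequence in (2.10) and (2.11) proves both almost sure assertions.

By Markov's inequality, $P(G_w^c)\le w^2EN^{2q}=O(w^2)$. Since $J_T\le2$, taking expectations in (2.10) and (2.11) gives

$$(\theta-\epsilon)^{5/2}P(G_w)\le w^{5/2}ET\le(\theta+\epsilon)^{5/2}+w^{5/2}(EN+1)$$

and

$$\frac{EJ_T}w\le\frac{\theta+\epsilon}{\theta-\epsilon}+O(w).$$

Let $w\to0$ and then $\epsilon\to0$ to obtain the other two assertions. ∎

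PROOF OF THEOREM 2.2. The definition of $n_2$ gives

$$Y_{n_0}^{5/2}\le w^{5/2}n_2\le Y_{n_0}^{5/2}+w^{5/2}(n_0+1),\qquad J_{n_2}/w\le n_2^{2/5}J_{n_2}/Y_{n_0}.\tag{2.12}$$

By Lemma 2.2, $Y_n\to\theta$ and $\limsup n^{2/5}J_n\le\theta$ almost surely. As $n_2\ge n_0\to\infty$, the almost sure assertions follow.

We always have $\hat\theta_{1n}\le(2d_n)^{1/2}$ and $\hat\theta_{2n}\le\|K''\|_1\check h_n^{-2}$. Hence $Y_n$, $1/Y_n$ and $n^{2/5}J_n$ are at most a constant times $n^{1+\xi}$. Take $N$ from Lemma 2.2 with $\epsilon=\theta/2$. For $n>N$ these three quantities are bounded by a constant, so for every $n$ they are at most a constant times $(N+1)^{1+\xi}$. This variable has all moments. Dominated convergence and the reverse Fatou lemma, applied in (2.12), give the assertions in mean. ∎

## 3. Data-driven bandwidth for the sequential procedure

No density is affine on the whole line, so $\theta_2>0$. The minimizer and the minimum of $\theta(c)$ are

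$$c^*=\Big(\frac{\alpha\theta_1}{2\beta\theta_2}\Big)^{2/5},\qquad \theta^*=\frac54(\alpha\theta_1)^{4/5}(2\beta\theta_2)^{1/5}.\tag{3.1}$$

Fix $\gamma>0$. Define $\hat c_n$ and $\hat\theta_n^*$ by substituting the positive estimates $\hat\theta_{jn}+n^{-\gamma}$ for $\theta_j$, $j=1,2$, in (3.1). Put

$$Y_n^*=\hat\theta_n^*+n^{-\xi},\qquad J_n^*=\|f_{n,\hat c_nn^{-1/5}}-f\|_1,\qquad T_w^*=\inf\{n\ge1:\ Y_n^*\le wn^{2/5}\}.$$

Kundu and Martinsek (1997, Section 3) proposed a rule of this form. They noted the analogues of (2.5) and left those of (2.6) open.

THEOREM 3.1. *Under* (2.1) *and* (2.2), *the relations* (2.5) *and* (2.6) *hold with* $T_w^*$, $J_n^*$ *and* $(\theta^*/w)^{5/2}$ *in place of* $T_w$, $J_n$ *and* $n_w^*$.

PROOF. The proof of Theorem 2.1 used only Lemma 2.2 and the bounds $Y_n\ge n^{-\xi}$ and $J_n\le2$. These two bounds hold for $Y_n^*$ and $J_n^*$. Call a sequence of events *rare* if its probabilities are $O(n^{-p})$ for every $p$. It suffices to show that, for each $\epsilon>0$, the events $\{|Y_n^*-\theta^*|>\epsilon\}$ and $\{n^{2/5}J_n^*>\theta^*+\epsilon\}$ are rare.

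Choose a compact interval $\Lambda\subset(0,\infty)$, with $c^*$ in its interior, on which $\theta(c)\le\theta^*+\epsilon/4$. The proof of Lemma 2.2 shows that the events $\{|\hat\theta_{jn}-\theta_j|>t\}$ are rare for each $t>0$. By continuity of the expressions in (3.1), so are $\{|Y_n^*-\theta^*|>\epsilon\}$ and $\{\hat c_n\notin\Lambda\}$.

It remains to bound $Z_n(c)=n^{2/5}\|f_{n,cn^{-1/5}}-f\|_1$ uniformly on $\Lambda$. Lemma 2.1 applies to $h=c_nn^{-1/5}$ for every nonrandom sequence $c_n\in\Lambda$. Hence $\sup_{c\in\Lambda}EZ_n(c)\le\theta^*+\epsilon/2$ for large $n$. Since $K$ is Lipschitz with compact support, there is a constant $C$ such that

$$|Z_n(c)-Z_n(c')|\le n^{2/5}\|K_c-K_{c'}\|_1\le Cn^{2/5}|c-c'|,\qquad c,c'\in\Lambda.$$

For large $n$, the event $\{\sup_\Lambda Z_n>\theta^*+\epsilon\}$ therefore forces $Z_n(c)-EZ_n(c)\ge\epsilon/4$ at one of $n$ equally spaced points spanning $\Lambda$. By (2.7) with $b=2n^{-3/5}$, its probability is at most $n\exp(-\epsilon^2n^{1/5}/32)$. These events are rare, as required. ∎
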